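\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Finite-maturity hedging with a single trade]{Optimal hedging of a finite-maturity European put\\ with a single trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The seller of a European put or call in the Black and Scholes market may change her stock holding once before maturity, at a stopping time of her choice. She minimises the risk-neutral variance of the terminal hedging error. We determine her optimal trading rule for every maturity and volatility. For each initial holding in the open range of the option's Delta, she should trade when the stock price leaves the region between two time-dependent boundaries. The boundaries are jointly continuous in time and in the holding, they are non-decreasing in the holding, and they have square-root asymptotics at maturity. They form the unique solution of two integral equations among continuous pairs that enclose an explicit set. Convexity of the payoff is not enough for this structure: for a strangle the no-trade region can be disconnected.
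\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the seller of a European put in a Black and Scholes market who sets up a bond/stock hedge and is allowed to revise it once during the life of the option. She chooses the initial holding, the time of the trade and the new holding, so as to minimise the risk-neutral variance of the hedging error at maturity. By put-call parity the same analysis covers the call.

We show that, for any initial holding in $(-1,0)$, the stock prices at which she should wait form a bounded interval at every time before maturity. The endpoints of the interval are continuous in time and in the holding, and they are non-decreasing in the holding. We characterise them by a pair of integral equations and describe their behaviour at maturity. We also derive an equation for the optimal initial holding. There is no restriction on the maturity or on the volatility.

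Variance-optimal hedging with a prescribed number of trades was formulated by Martini and Patry \cite{MP} and studied further by Trabelsi and Trad \cite{TT}. Those works reduce the problem to a sequence of optimal stopping problems, of which ours is the first, and establish the existence of optimal strategies. The shape of the trading region was taken up by Cai, De Angelis and Palczewski \cite{CDP}, whose paper is our starting point. They treat a perpetual American put, hedged with one trade until the stock leaves a fixed corridor, and find two constant trading boundaries. Their analysis uses time-homogeneity, together with a numerically supported assumption that an auxiliary function has at most two zeros. To our knowledge, the shape of the trading region for a put or call with finite maturity has not been determined before, even for one trade. Our result needs no corridor and no assumption on zeros.

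A finite maturity calls for a different method. In a time-homogeneous problem, the sign of the generator applied to the gain function already shows that the continuation set is an interval. In a parabolic problem this sign does not exclude islands of the stopping set. Our gain function is also neither convex nor monotone in the stock price, and we have no monotonicity of the stopping set in time to rely on.

We proceed in three steps. First, we write the variance saved by a trade as a weighted square of the distance between the current holding and the best static hedge. Second, we study the ratio of the value function to this gain. A maximum principle shows that the ratio decreases as the price rises above the level at which the two holdings agree. Below that level the argument fails at low prices, because the Delta has an upward drift under the measure associated with the variance. The third step deals with the low prices by an explicit supersolution for the \emph{gradient} of the value function. The two arguments together cover the whole state space.

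Other results on the optimal timing of hedges are mostly asymptotic in the number of trades; see Fukasawa \cite{Fu}, Gobet and Landon \cite{GL}, and Cai, Rosenbaum and Tankov \cite{CRT}. Ahn and Wilmott \cite{AW} study finitely many trades numerically. In the control literature, Rabi, Moustakides and Baras \cite{RMB} find explicit time-dependent thresholds for tracking a Brownian motion with finitely many samples. Their solution rests on symmetry and scaling, which are not available here.

Section \ref{sec:form} states the problem and the main theorem. Section \ref{sec:stop} determines the shape of the continuation set (Theorem \ref{thm:shape}). Section \ref{sec:reg} treats the regularity of the boundaries, and Section \ref{sec:int} gives the integral equations and the optimal initial holding. Section \ref{sec:rem} contains the example of the strangle and some open questions.

\section{Problem formulation and background material}\label{sec:form}

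Under the risk-neutral measure $\mathsf P$ the stock price satisfies $\ud S_t=rS_t\ud t+\sigma S_t\ud W_t$, with $r\ge0$ and $\sigma,S_0>0$. We use the augmented filtration $(\mathcal F_t)$ of the Brownian motion $W$. Let $P(t,S)$ be the Black and Scholes price of the European put with strike $K$ and maturity $T$. Partial derivatives are written as subscripts.

\begin{definition}
A trading strategy consists of a number $h\in\R$, a stopping time $\tau\le T$ and an $\mathcal F_\tau$-measurable $h_1$ with $\E[h_1^2S_\tau^2]<\infty$. The stock holding is $\theta=h1_{[0,\tau]}+h_11_{(\tau,T]}$.
\end{definition}

Let $\Pi$ be the self-financing portfolio with holding $\theta$ and $\Pi_0=P(0,S_0)$. By It\^o's isometry, the quantity to be minimised is
\begin{equation}\label{eq:var}
\mathrm{Var}\big[e^{-rT}\big(\Pi_T-(K-S_T)^+\big)\big]=\E\int_0^Te^{-2ru}\big(\theta_u-P_S(u,S_u)\big)^2\sigma^2S_u^2\,\ud u .
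\end{equation}

\begin{theorem}\label{thm:main}
For all $r\ge0$ and $\sigma,K,T>0$ there are continuous functions $S^*_1<S^*_2$ from $[0,T)\times(-1,0)$ to $(0,\infty)$ with the following properties.
\begin{itemize}
\item[(i)] For a seller who holds $h\in(-1,0)$ shares at time $t<T$ and has not yet traded, an immediate trade is optimal if and only if $S_t\notin(S_1^*(t,h),S_2^*(t,h))$. Let $\tau_h$ be the first time this happens, with $\tau_h=T$ if it never does. It is optimal to trade at $t=\tau_h$, if $\tau_h<T$, to the holding
\begin{equation}\label{eq:secant}
h_1=\frac{P(t,S_te^{\sigma^2(T-t)})-P(t,S_t)}{S_t\,(e^{\sigma^2(T-t)}-1)} .
\end{equation}
\item[(ii)] Both functions are non-decreasing in $h$. As $t\uparrow T$, the ratios $\log(S_i^*(t,h)/K)/(\sigma\sqrt{T-t})$ converge to finite limits $z_1<z_2$ that depend only on $h$.
\item[(iii)] After the change of variables \eqref{eq:change}, the pair $(S_1^*,S_2^*)$ is, for each $h$, the only solution of the integral equations \eqref{eq:int} among continuous pairs that enclose the set where the function \eqref{eq:G} is positive.
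\item[(iv)] An optimal initial holding exists. Every optimal initial holding $h$ lies in $(-1,0)$ and satisfies
\[
\E\int_0^{\tau_h}e^{-2ru}S_u^2\big(h-P_S(u,S_u)\big)\ud u=0 .
\]
\end{itemize}
\end{theorem}

We first normalise the problem. Adding one share to every holding turns the put into a call. Replacing $S_t$ by $e^{r(T-t)}S_t/K$ and $t$ by $\sigma^2t$ multiplies \eqref{eq:var} by a constant. \emph{From now on we therefore consider a call with $r=0$, $\sigma=K=1$ and arbitrary $T>0$. Unless stated otherwise, $h\in(0,1)$.}

Since $S_t^2=S_0^2e^te^{2W_t-2t}$, we change measure with the density $e^{2W_T-2T}$. Under the new measure
\[
X_t:=\log S_t+\tfrac32(T-t)
\]
is a Brownian motion. We write $\E_{t,x}$ for the expectation under this measure given $X_t=x$, and we set $\cA:=\partial_t+\frac12\partial_{xx}$. Throughout the paper,
\[
s=T-t,\qquad \eps=\sqrt s,\qquad z=x/\eps,\qquad \gamma=e^T-e^t,\qquad k=e^t/\gamma=1/(e^s-1).
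\]
Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The Delta of the call is $\Delta(t,x)=\Phi(z-\eps)$. Up to a positive factor, the minimal variance from time $t$ with holding $h$ is
\[
V(t,x,h):=\inf_{\tau,h_1}\E_{t,x}\int_t^Te^u\big(\theta_u-\Delta(u,X_u)\big)^2\ud u .
\]
We will find boundaries $b_1<b_2$ for the process $X$. In the original variables they give
\begin{equation}\label{eq:change}
S_i^*(t,h)=K\exp\big\{b_i(\sigma^2t,h+1)-(r+\tfrac32\sigma^2)(T-t)\big\},
\end{equation}
where $b_i$ is computed with horizon $\sigma^2T$.

Two known results will be used. The first is due to Sampford \cite{Sa}: the normal hazard rate $H:=\phi/(1-\Phi)$ is convex and $0<H'<1$. We have $H(\zeta)>\max(\zeta,0)$, $H(0)=\sqrt{2/\pi}$, $H'(0)=2/\pi$ and $H(1.5)<1.94$.

The second is the standard theory of optimal stopping with a smooth gain function (see \cite[Chapter 3]{BL}, \cite[Chapter 1]{Fr} and \cite[Chapter I]{PS}). Let $N$ be bounded and smooth, with bounded derivatives, on $[0,T']\times\R$, and let $U=\sup_{t\le\tau\le T'}\E_{t,x}N(\tau,X_\tau)$. Then $U$ is continuous and lies in $W^{1,2}_{q,\mathrm{loc}}$ for every $q<\infty$. It is smooth with $\cA U=0$ on $\{U>N\}$, and the first entry time into $\{U=N\}$ is optimal. It\^o's formula for Sobolev functions \cite[Section 2.10]{Kr} then gives
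\begin{equation}\label{eq:standard}
(U-N)(t,x)=\E_{t,x}\int_t^{T'}\big(1_{\{U>N\}}\,\cA N\big)(u,X_u)\,\ud u .
\end{equation}
The right-hand side is the heat potential of a bounded function, so $U_x$ is continuous.

\section{A two dimensional optimal stopping problem}\label{sec:stop}

\subsection{Reduction to a Markovian optimal stopping problem}
Define
\begin{equation}\label{eq:Gamma}
\Gamma(t,x):=\frac1\gamma\E_{t,x}\int_t^Te^u\Delta(u,X_u)\ud u=\int_0^\eps\Phi(z-v)\,\nu(\ud v),\qquad \nu(\ud v):=\frac{\eps e^{-\eps v}}{1-e^{-s}}\,\ud v .
\end{equation}
The second expression follows from $\E_{t,x}\Delta(u,X_u)=\Phi(z-v)$, where $T-u=\eps v$. It shows that $\Gamma$ is the average of the Delta at time $t$ over the price interval $[S,Se^s]$. In the original variables this is \eqref{eq:secant}. Set
\[
\eta:=h-\Gamma,\qquad N:=\gamma\eta^2,\qquad U(t,x):=\sup_{t\le\tau\le T}\E_{t,x}N(\tau,X_\tau),\qquad F:=U-N,
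\]
with $N(T,\cdot)=0$. We display the dependence on $h$ only when needed. The function $N$ is bounded and uniformly continuous in $(t,x,h)$ for $h$ in bounded sets. Hence $U$ is continuous in $(t,x,h)$, and the first entry time $\tau^*$ into $\cD:=\{F=0\}$ is optimal \cite[Chapter I]{PS}. The continuation set is $\cC:=\{F>0\}$. Notice that $0<U\le\gamma$ for $t<T$.

\begin{proposition}\label{prop:red}
Let $M(t,x):=\E_{t,x}\int_t^Te^u(\Gamma(t,x)-\Delta(u,X_u))^2\ud u$. For every $h\in\R$ we have $V=M-F$, and the pair $(\tau^*,\Gamma(\tau^*,X_{\tau^*}))$ is optimal. An immediate trade is optimal exactly on $\cD$.
\end{proposition}

\begin{proof}
By \eqref{eq:Gamma}, holding $\zeta$ shares from $(t,x)$ until maturity costs $M+\gamma(\zeta-\Gamma)^2$. Apply this at time $t$ with $\zeta=h$, and at time $\tau$ with $\zeta=h$ and $\zeta=h_1$. The cost of $(h,\tau,h_1)$ is then
\[
M(t,x)+N(t,x)-\E_{t,x}N(\tau,X_\tau)+\E_{t,x}\big[\gamma(\tau)(h_1-\Gamma(\tau,X_\tau))^2\big],
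\]
and all the claims follow.
\end{proof}

From $\cA(\gamma\Gamma)=-e^t\Delta$ we get $\cA\Gamma=k(\Gamma-\Delta)$. Therefore
\begin{equation}\label{eq:G}
G:=\cA N=\gamma\big[\Gamma_x^2+k(\Gamma-\Delta)^2-k(h-\Delta)^2\big].
\end{equation}
This function is bounded, because $\gamma\le e^Ts$ and $0<\Gamma_x\le1/\eps$. By Dynkin's formula, $G\le0$ on $\cD\cap\{t<T\}$.

For $T'<T$ let $U^{T'}$ be the value when $\tau\le T'$ is imposed. Then $U-\gamma(T')\le U^{T'}\le U$, and the sets $\{U^{T'}>N\}$ increase to $\cC$ as $T'\uparrow T$. Passing to the limit in \eqref{eq:standard} gives
\begin{equation}\label{eq:rep}
F(t,x)=\E_{t,x}\int_t^T(G1_\cC)(u,X_u)\,\ud u .
\end{equation}
In particular $U_x$ is continuous, so smooth fit holds.

\subsection{Properties of the static hedge}
For $t<T$ the function $\Gamma(t,\cdot)$ increases from $0$ to $1$. Let $x_\Gamma(t)$ be the point at which it equals $h$. Put $\widetilde\Delta:=\Phi(z)$. Let $\pi$ be the probability density on $[0,\eps]$ proportional to $e^{-\eps v}\phi(z-v)$, that is, to $e^{-(\eps-z)v-v^2/2}$, and define
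\[
a:=\int_0^\eps v\,\pi(v)\,\ud v,\qquad d:=\eps\,\pi(\eps).
\]

\begin{lemma}\label{lem:static}
Fix $t<T$.
\begin{itemize}
\item[(i)] If $f$ is one of the positive functions $\Gamma_x$, $\Gamma-\Delta$, $\widetilde\Delta-\Gamma$, then $(f/\eta)_x>0$ for $x\ne x_\Gamma(t)$.
\item[(ii)] The functions $a$ and $d$ are increasing in $x$, and
\begin{gather}
\Gamma_x+\Gamma=(1+k)\widetilde\Delta-k\Delta,\label{eq:parts}\\
\eps\,\Gamma_{xx}/\Gamma_x=a-z,\qquad sk\,\Delta_x/\Gamma_x=d,\qquad \Gamma-\Delta\ge\eps a\,\Gamma_x .\label{eq:ad}
\end{gather}
\item[(iii)] We have
\begin{gather}
1-d\le(2\eps-z)a,\qquad 1-d\le2a^2+(\eps-z)a,\label{eq:stein}\\
d\ge sk\,e^{-(\eps-z)^2/2},\qquad d+\tfrac12\eps a\ge1-\tfrac58s+\tfrac12\eps z .\label{eq:dlow}
\end{gather}
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $\Gamma_x$ is log-concave, being a convolution of log-concave functions. For $0\le v\le\eps$, the ratio $\phi(z-v)/\phi(z-\eps)$ is non-increasing in $z$ and $\phi(z-v)/\phi(z)$ is non-decreasing. So $\Delta_x/\Gamma_x$ increases and $\widetilde\Delta_x/\Gamma_x$ decreases. Each $f$ is therefore a positive concave function of $y=\Gamma\in(0,1)$. The derivative of $f(y)/(h-y)$ has the sign of $f(y)+(h-y)f'(y)\ge f(h)>0$.

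(ii) Raising $z$ tilts $\pi$ by an increasing exponential, which increases $a$ and $d$. Integration by parts in \eqref{eq:Gamma} gives \eqref{eq:parts}, and differentiation gives the two identities in \eqref{eq:ad}. Moreover
\[
\Gamma-\Delta=\int_0^\eps\phi(z-v)\,\nu([0,v])\,\ud v=\Gamma_x\int_0^\eps(e^{\eps v}-1)\pi(v)\,\ud v\ge\eps a\,\Gamma_x .
\]

(iii) Integrating $\pi'=-(v+\eps-z)\pi$ against $1$ and against $v$ yields
\[
\pi(0)-\pi(\eps)=a+\eps-z,\qquad 1-d=\int v^2\pi(v)\ud v+(\eps-z)a .
\]
The second moment is at most $\eps a$. It is also at most $2a^2$. Indeed, the tail function $\bar\pi$ of $\pi$ is log-concave, so $\bar\pi(v+v')\le\bar\pi(v)\bar\pi(v')$, and we integrate over $v,v'\ge0$. This proves \eqref{eq:stein}.

The first bound in \eqref{eq:dlow} follows from \eqref{eq:ad} and $\eps\Gamma_x\le\phi(0)$. For the second, observe that
\[
\pi(v)=e^{v(\eps-v)/2}\pi(0)^{1-v/\eps}\pi(\eps)^{v/\eps}\le e^{s/8}\big[(1-\tfrac v\eps)\pi(0)+\tfrac v\eps\pi(\eps)\big].
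\]
Integrating gives $\frac\eps2(\pi(0)+\pi(\eps))\ge1-s/8$. The left-hand side equals $d+\frac\eps2(a+\eps-z)$.
\end{proof}

For $x\neq x_\Gamma(t)$ define
\[
p:=\frac{\Gamma_x}{\eta},\qquad \kappa:=\frac GN=p^2-2k\,\frac{\Gamma-\Delta}{\eta}-k .
\]
The ratio $U/N$ would inherit monotonicity from $\kappa$ if $\kappa$ were monotone on each side of $x_\Gamma$. On the left this is false, since $\kappa$ tends to $-k$ from below as $x\to-\infty$. The next lemma locates the points at which it may fail.

\begin{lemma}\label{lem:kappa}
We have $\eta\kappa_x\ge0$ if $x>x_\Gamma(t)$. The same holds if $x<x_\Gamma(t)$ and $p\ge\min(1/2,\,0.7/s)$.
\end{lemma}

\begin{proof}
For $x>x_\Gamma$ we have $p<0$, and Lemma \ref{lem:static}(i) shows that $\kappa$ decreases. Let $x<x_\Gamma$ and put
\[
\alpha:=(1+k)(h-\widetilde\Delta)/\eta,\qquad \beta:=k(h-\Delta)/\eta>0 .
\]
Lemma \ref{lem:static}(i) gives $\alpha_x<0<\beta_x$. By \eqref{eq:parts} we have $1-p=\alpha-\beta$. Since $\kappa=p^2-2\beta+k$,
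\begin{equation}\label{eq:kx}
\tfrac12\kappa_x=-p\,\alpha_x-(1-p)\beta_x .
\end{equation}
This settles the case $p\ge1$. Assume $p<1$, so that $\alpha>\beta$ and $\Phi(z)<h$.

Let $H_h:=\phi/(h-\Phi)$ on $(-\infty,z]$. Then
\[
H_h'(\zeta)=H_h(H_h-\zeta),\qquad H_h''(\zeta)=H_h\big[(H_h-\zeta)(2H_h-\zeta)-1\big].
\]
Since $H_h\ge H>\max(\zeta,0)$ and $H''\ge0$, the function $H_h$ is increasing and convex. Consider the probability measure $\mu(\ud v):=\eta^{-1}(h-\Phi(z-v))\nu(\ud v)$, and let $\eps\lambda$ be its mean. We have
\[
\eps p=\int H_h(z-v)\mu(\ud v)\le(1-\lambda)H_h(z)+\lambda H_h(z-\eps).
\]
Also $\eps\alpha_x=-\alpha(H_h(z)-\eps p)$ and $\eps\beta_x=\beta(\eps p-H_h(z-\eps))$. Hence \eqref{eq:kx} gives
\[
\tfrac\eps2\kappa_x\ge\big(H_h(z)-H_h(z-\eps)\big)\big[p\alpha\lambda-(1-p)\beta(1-\lambda)\big],
\]
and it suffices to prove
\begin{equation}\label{eq:three}
\frac p{1-p}\cdot\frac\alpha\beta\cdot\frac\lambda{1-\lambda}\ge1 .
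\end{equation}

The density of $\mu$ is log-concave, with values $\eps\alpha$ at $0$ and $\eps\beta$ at $\eps$. It dominates the exponential function with these end values, so $1\ge s(\alpha-\beta)/\log(\alpha/\beta)$. That is,
\[
\alpha/\beta\ge e^{(1-p)s}.
\]
Next, $\ud\mu/\ud\nu$ is increasing, so $\lambda\ge\eps^{-1}\int v\,\nu(\ud v)=1/s-k$. Consequently
\[
\frac\lambda{1-\lambda}\ge\frac{e^s-1-s}{se^s-e^s+1}\ge\max\Big(\frac1{1+s},\,e^{-s/3}\Big).
\]
The first term in the maximum comes from $1/k\ge s+s^2/2$. For the second, compare the coefficients of $s^j/j!$, $j\ge1$, in $e^{s/3}(e^s-1-s)$ and $se^s-e^s+1$. They are $(4^j-1-3j)/3^j$ and $j-1$. They agree for $j\le4$, and from then on the former has increments larger than $1$.

If $p>2/3$, put $y=(1-p)s$. Then $pe^y\ge\frac23e^y\ge y+\frac13\ge(1-p)(1+s)$, which proves \eqref{eq:three}. If $p\le2/3$, put $q=(1-p)/p$. The left-hand side of \eqref{eq:three} is at least $q^{-1}e^{(2/3-p)s}$, which is at least $1$ when $p\ge1/2$. When $s\ge0.7/p$ it is at least
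\[
q^{-1}e^{7q/15-7/30}\ge\tfrac7{15}e^{23/30}>1.004 ,
\]
where we used $e^y\ge ey$.
\end{proof}

\subsection{A bound on the gradient of the value function}
We now treat the points left out by Lemma \ref{lem:kappa}. Let $c_0:=\sqrt{0.35}$ and $\chi(z):=1/\max(1,2z)$, and define
\[
n(t,z):=\begin{cases}\frac\eps2+(c_0-\frac\eps2)\chi(z),& s\le1.4,\\[2pt] 0.7/\eps,& s\ge1.4 .\end{cases}
\]
Both expressions equal $c_0$ at $s=1.4$. The function $n$ is locally Lipschitz and non-increasing in $z$, and
\begin{equation}\label{eq:nlow}
\eps\min(1/2,\,0.7/s)\le n\le c_0<0.6 .
\end{equation}
On $(-\infty,x_\Gamma(t))$ the function $p$ increases from $0$ to $\infty$, with $p_x>0$. So there is a unique $\hat x(t)<x_\Gamma(t)$ at which $\eps p=n$, and $\hat x$ is locally Lipschitz. By \eqref{eq:nlow} and Lemma \ref{lem:kappa},
\begin{equation}\label{eq:good}
\eta\kappa_x\ge0\qquad\text{for } x\ge\hat x(t),\ x\ne x_\Gamma(t).
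\end{equation}

The function $n$ has been chosen so that the following inequalities also hold. In their proof we use that $sk=s/(e^s-1)$ is decreasing. At $s=1.25,\,1.4,\,2.5,\,3,\,4$ its values, rounded down, are $0.501,\,0.458,\,0.223,\,0.157,\,0.074$.

\begin{lemma}\label{lem:n}
\begin{itemize}
\item[(i)] If $s\le1.4$ and $z\ne1/2$, then
\[
\tfrac12(n^2+nz-n_z)+\tfrac\eps4(z-\tfrac12)^+\le d+0.95\,na .
\]
\item[(ii)] For every $s>0$ and $x\le\hat x(t)$ we have $n+z\le\rho a+2d/n$, where $\rho:=1+2sk$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Here $\eps\le2c_0$, so \eqref{eq:stein} gives $(4c_0-z)a\ge1-d$. For $z<1/2$ we have $n=c_0$. The left-hand side is then $c_0(c_0+z)/2$, and the right-hand side is at least $q+(1-q)d$, where $q:=0.95c_0/(4c_0-z)<1$. If $z\le0$, the claim follows from $(c_0+z)(4c_0-z)\le4c_0^2=1.4<1.9$. If $0\le z<1/2$, then $q\ge0.2375$, and $d\ge0.458e^{-0.7}>0.22$ by \eqref{eq:dlow}. So the right-hand side exceeds $0.4$, while the left-hand side is less than $0.33$.

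For $z>1/2$ put $\delta=c_0-\eps/2$. Then $n^2\le0.35$, $nz=(\eps z+\delta)/2$ and $-n_z\le2\delta$. The left-hand side is at most
\[
0.175+\tfrac54\delta-\tfrac\eps8+\tfrac12\eps z\le0.915-0.75\eps+\tfrac12\eps z .
\]
Using $n\ge\eps/2$, $a\le\eps$ and \eqref{eq:dlow}, the right-hand side is at least $1-0.65s+\frac12\eps z$. Finally, $0.65\eps^2-0.75\eps<0.03$ for $0\le\eps\le\sqrt{1.4}$.

(ii) For $s\le1.4$ this follows from (i), because $n_z\le0$ and $\rho\ge1.9$. Let $s\ge1.4$. Then $n=0.7/\eps$ and $\rho<2$, and $p\le0.7/s$ on $(-\infty,\hat x(t)]$.

(\emph{Case 1}: $z\le0$). Suppose that $\rho a+2d/n<n+z$. Then $-z<n-\rho a$, and \eqref{eq:stein} gives
\[
1\le d+(2-\rho)a^2+(\eps+n)a .
\]
The right-hand side is convex in $(a,d)$, and $(a,d)$ lies in the triangle $a,d\ge0$, $\rho a+2d/n\le n$. Its values at the vertices are $0$, $n^2/2$ and $0.98/(s\rho^2)+0.7/\rho$. The last one is less than $1$: use $\rho\ge1.3$ for $s\in[1.4,3]$, $\rho\ge1.1$ for $s\in[3,4]$, and $\rho\ge1$ for $s\ge4$. This is a contradiction.

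(\emph{Case 2}: $z>0$ and $s\ge2.5$). We show that this case is empty. Otherwise $\eta>0$ and $p\le0.7/s$ at $z=0$. At that point \eqref{eq:parts} gives $1-\Gamma\le\frac12+\Gamma_x$. Since $\nu$ is an exponential law conditioned on $[0,\eps]$,
\[
\Gamma_x=\frac{\phi(0)}\eps\int e^{-v^2/2}\nu(\ud v)\ge\phi(0)\int_0^\infty e^{-\eps v-v^2/2}\ud v=\frac{\phi(0)}{H(\eps)} .
\]
Also $H(\eps)\le\eps+0.44$ for $\eps\ge1.5$. Hence $s/0.7\le1/p\le1+(\eps+0.44)/0.797$. At $s=2.5$ the left-hand side exceeds $3.57$ and the right-hand side is below $3.54$, and the gap increases with $s$. This is again a contradiction.

(\emph{Case 3}: $z>0$ and $1.4\le s\le2.5$). We first show that $z<0.3$. Otherwise, at the point $z=0.3$,
\[
0.7/\eps\ge\eps p\ge\frac{\eps\Gamma_x}{1-\Gamma}=\int H(0.3-v)\,\mu_1(\ud v),
\]
where $\mu_1$ is the probability measure proportional to $(1-\Phi(0.3-v))\nu(\ud v)$. Its density is decreasing, because $H(0.3)<1.1<\eps$. So its mean is at most $\eps/2$. Bounding $H$ from below by its tangent at $0$, we get $0.7/\eps\ge0.98-0.32\eps$. But the concave function $0.98\eps-0.32\eps^2$ exceeds $0.71$ at both $\eps=\sqrt{1.4}$ and $\eps=\sqrt{2.5}$.

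Thus $0<z<0.3$, and $\rho\ge1.44$. If $a\le0.35$, then \eqref{eq:stein} gives $d\ge1-2.3a$, and so
\[
\rho a+2d/n\ge1.44a+3.3(1-2.3a)>1>n+z .
\]
If $a\ge0.35$, then $\rho a\ge0.5$. By \eqref{eq:dlow}, $2d/n\ge\frac{20}7s^{3/2}k\,e^{-(\eps-z)^2/2}$. This bound decreases in $s\ge1.4$. At $s=2.5$ it is at least $e^{-1.25}(1+1.43z)\ge0.28+0.4z$. Therefore $\rho a+2d/n\ge0.78+0.4z\ge0.6+z$.
\end{proof}

\begin{proposition}\label{prop:grad}
For every $T'<T$ we have $U^{T'}_x\ge N_x$ on $\{t\le T',\ x\le\hat x(t)\}$.
\end{proposition}

\begin{proof}
Let $J:=-\frac12N_x=\gamma\Gamma_x\eta$, and let $\tau$ be optimal for $U^{T'}(t,x)$. The function
\[
y\mapsto U^{T'}(t,x+y)-\E_{t,x}N(\tau,X_\tau+y)
\]
is differentiable and non-negative, and it vanishes at $0$. As in \cite{DS}, this gives
\begin{equation}\label{eq:Ux}
U^{T'}_x(t,x)=-2\,\E_{t,x}J(\tau,X_\tau).
\end{equation}
It is therefore enough to find a function $\bar J\ge J$, equal to $J$ for $x\le\hat x(t)$, such that $\bar J(u,X_u)$ is a bounded supermartingale on $[t,T']$.

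Let $\Omega(t,z):=\int_0^zn(t,\zeta)\ud\zeta$. On $\{\eta>0\}$ the function $\log\eta+\Omega$ is strictly concave in $z$, with derivative $n-\eps p$. Hence $C(t):=\max_x\eta e^{\Omega}$ is attained at $\hat x(t)$. Set
\[
\bar J:=J\quad\text{for }x\le\hat x(t),\qquad \bar J:=\gamma\Gamma_x\,C(t)\,e^{-\Omega(t,z)}\quad\text{for }x\ge\hat x(t).
\]
Then $\bar J\ge J$ and $0<\bar J\le\gamma\Gamma_x$. The two pieces agree to first order at $\hat x$, so $\bar J\in W^{1,2}_{\infty,\mathrm{loc}}$. By It\^o's formula for Sobolev functions, it remains to check that $\cA\bar J\le0$ almost everywhere. We use \eqref{eq:ad}, which gives in particular $\cA(\gamma\Gamma_x)=-e^t\Delta_x=-\gamma\Gamma_x\,d/s$.

(\emph{The region $x<\hat x(t)$}). The product rule yields
\[
s\,\cA J/J=-d-sk(\Gamma-\Delta)/\eta-\eps p(a-z)\le-d-\eps p\big[(1+sk)a-z\big].
\]
Since $0<p_x=p(\eps p+a-z)/\eps$, we have $z<a+\eps p\le a+n$. Adding this to Lemma \ref{lem:n}(ii) gives $z\le(1+sk)a+d/n$. As $\eps p\le n$, we conclude that $\cA J\le0$.

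(\emph{The region $x>\hat x(t)$}). Hats denote values at $\hat x(t)$. The time derivative of $\Gamma$ at fixed $z$ is
\[
k(\Gamma-\Delta)-\tfrac12\Gamma_{xx}-\frac z{2\eps}\Gamma_x\ge\frac{a\Gamma_x}\eps\big(sk-\tfrac12\big).
\]
By the envelope theorem, $s(\log C)'\le s\,\Omega_t(t,\hat z)+\hat n\hat a(\frac12-sk)$ for $s\ne1.4$. Using $z_t=z/(2s)$, we obtain
\begin{equation}\label{eq:super}
s\,\frac{\cA\bar J}{\bar J}\le\tfrac12(n^2+nz-n_z)-na-d-s\int_{\hat z}^zn_t(t,\zeta)\ud\zeta+\hat n\hat a\big(\tfrac12-sk\big).
\end{equation}

Let $s<1.4$. Then $-sn_t=\frac\eps4(1-\chi)$, so the integral term contributes at most $\frac\eps4(z-\frac12)^+$. The last term is non-positive if $s\le1.25$. If $1.25\le s<1.4$, then $\hat n/n\le2c_0/\eps<1.06$, $\hat a\le a$ and $\frac12-sk\le0.042$, so the last term is at most $0.05na$. By Lemma \ref{lem:n}(i), the right-hand side of \eqref{eq:super} is non-positive.

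Let $s>1.4$. Then $n_z=0$ and $sn_t=n/2$. Since $a\ge\hat a$ and $d\ge\hat d$, the right-hand side of \eqref{eq:super} is at most $\frac n2[n+\hat z-\rho\hat a-2\hat d/n]$. This is non-positive by Lemma \ref{lem:n}(ii).
\end{proof}

\subsection{Shape of the continuation set}

\begin{theorem}\label{thm:shape}
For all $h\in(0,1)$ and $t<T$, the ratio $U/N$ is non-decreasing in $x$ on $(-\infty,x_\Gamma(t))$ and non-increasing on $(x_\Gamma(t),\infty)$. Consequently $\{x:(t,x)\in\cC\}$ is an open interval $(b_1(t,h),b_2(t,h))$ containing $x_\Gamma(t)$.
\end{theorem}

\begin{proof}
Since $U^{T'}\to U$, it suffices to prove the monotonicity for $U^{T'}$, which we denote by $U$ for the moment. Consider the continuous function
\[
w:=\eta U_x+2\Gamma_xU=\eta(U-N)_x+2\Gamma_x(U-N)
\]
on $[0,T']\times\R$. We have $(U/N)_x=w/(\gamma\eta^3)$, so the claim is that $w\ge0$.

Where $U=N$, and in particular at $t=T'$, we have $U_x=N_x$ and $w=0$. Clearly $w\ge0$ at $x=x_\Gamma(t)$. Proposition \ref{prop:grad} gives $w\ge0$ for $x\le\hat x(t)$. By \eqref{eq:Ux}, $w\to0$ as $|x|\to\infty$, uniformly in $t$.

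At the remaining points $U$ is smooth and $\cA U=\cA U_x=0$. Write $m:=\Gamma-\Delta$, so that $\cA\eta=-km$ and $\cA\Gamma_x=km_x$. Then
\[
\cA w+pw_x=(2\Gamma_{xx}+p\Gamma_x-km)U_x+2(km_x+p\Gamma_{xx})U .
\]
With $c:=(2\Gamma_{xx}+p\Gamma_x-km)/\eta$ this becomes
\begin{equation}\label{eq:w}
\cA w+pw_x-cw=-2\big[p\Gamma_{xx}+p^2\Gamma_x-k(m_x+pm)\big]U=-\eta\kappa_xU\le0,
\end{equation}
by \eqref{eq:good}. The coefficient $c$ is bounded below for $t\le T'$. Indeed, for large $|x|$ the function $|\eta|$ is bounded away from zero. On compact sets,
\[
c=p^2+p\,\frac{2\Gamma_{xx}-km}{\Gamma_x}\ge-\frac14\Big(\frac{2\Gamma_{xx}-km}{\Gamma_x}\Big)^2 .
\]

Choose a constant $\ell$ with $\ell+c>0$. If $w$ took a negative value, $e^{\ell t}w$ would have a negative minimum at a point where \eqref{eq:w} holds. There $w_x=0$, $w_{xx}\ge0$ and $w_t+\ell w\ge0$. The left-hand side of \eqref{eq:w} would be at least $-(\ell+c)w>0$, a contradiction.

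The last statement follows because $U\ge N$ everywhere and $U>0=N$ at $x_\Gamma(t)$.
\end{proof}

\section{Regularity of the stopping boundaries}\label{sec:reg}

We begin with a probabilistic form of the support estimates for obstacle problems (compare \cite{BF}).

\begin{lemma}\label{lem:rect}
Let $t_1<t_2\le T$, $\delta>0$ and $I=[x_0-L,x_0+L]$ with $L>0$. Suppose that $G\le-\delta$ and $F\le\delta L^2$ on $[t_1,t_2)\times I$, and that $F(t_2,\cdot)=0$ on $I$. Then $F(t_1,x_0)=0$.
\end{lemma}

\begin{proof}
Let $\tau$ be the minimum of $\tau^*$, $t_2$ and the exit time from the interior of $I$. Then $F(\tau,X_\tau)\le\delta(X_\tau-x_0)^2$. The process $U(u,X_u)$ is a martingale up to $\tau^*$, so
\[
F(t_1,x_0)=\E_{t_1,x_0}\Big[F(\tau,X_\tau)+\int_{t_1}^\tau G(u,X_u)\ud u\Big]\le\delta\,\E_{t_1,x_0}\big[(X_\tau-x_0)^2-(\tau-t_1)\big]=0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:finite}
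There is a constant $C=C(h,T)$ such that $|b_i(t,h)|\le C\sqrt{T-t}$ for $i=1,2$.
\end{proposition}

\begin{proof}
Let $\delta=\frac12\min(h,1-h)^2$. By \eqref{eq:Gamma} and \eqref{eq:G} there is $z_0$ such that $G\le-\delta$ whenever $|z|\ge z_0$. Moreover $F\le e^T(T-t)$ from time $t$ onwards. Apply Lemma \ref{lem:rect} with $t_1=t$, $t_2=T$, $L^2=e^T(T-t)/\delta$ and any $|x_0|\ge z_0\sqrt{T-t}+L$.
\end{proof}

For $t<T$ the function $G(t,\cdot)$ is real analytic and negative for large $|x|$. Its zeros are therefore isolated.

\begin{theorem}\label{thm:reg}
The boundaries $b_1$ and $b_2$ are non-decreasing in $h$ and continuous on $[0,T)\times(0,1)$.
\end{theorem}

\begin{proof}
We treat $b_2$; the arguments for $b_1$ are symmetric.

(\emph{Monotonicity}). Fix $(t,x)$ and a stopping time $\tau$. The quadratic polynomial
\[
h\mapsto\E_{t,x}N(\tau,X_\tau,h)-N(t,x,h)
\]
is concave, because $\gamma$ decreases, and it is non-negative at $h=\Gamma(t,x)$. So if $F(t,x,h)>0$, then $F(t,x,h')>0$ for all $h'$ strictly between $h$ and $\Gamma(t,x)$.

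Now let $h<h'$ and $x<b_2(t,h)$. If $\Gamma(t,x)\le h'$, then $x<b_2(t,h')$ by Theorem \ref{thm:shape}. If $\Gamma(t,x)>h'$, the same theorem gives $F(t,x,h)>0$. Hence $F(t,x,h')>0$, and again $x<b_2(t,h')$.

(\emph{Continuity}). Since $F$ is continuous, $b_2$ is lower semicontinuous. Suppose that $(t_j,h_j)\to(t_0,h_0)$ and that $b_2(t_j,h_j)>y>b_2(t_0,h_0)$ for all $j$. Choose $\delta>0$ and an interval
\[
I=[x_0-L,x_0+L]\subset(b_2(t_0,h_0),y)
\]
on which $G(t_0,\cdot,h_0)\le-2\delta$. Let $x_1$ solve $\Gamma(t_0,x_1)=h_0$. There is $\xi>0$ such that, for $(t,h)$ within $\xi$ of $(t_0,h_0)$ in each coordinate, we have $G\le-\delta$ and $F\le\delta L^2$ on $I$, and $F(t,x_1,h)>0$.

For large $j$ we have $F(t_j,x_0,h_j)>0$. By Lemma \ref{lem:rect}, $F(t,\cdot,h_j)$ cannot vanish on all of $I$ for any $t\in(t_j,t_0+\xi)$. By Theorem \ref{thm:shape}, it is then positive on $I':=(x_1,x_0-L)$. Thus $\cA U(\cdot,\cdot,h_j)=0$ on $(t_j,t_0+\xi)\times I'$. In the limit, $\cA U(\cdot,\cdot,h_0)=0$ on $(t_0,t_0+\xi)\times I'$.

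Solutions of the heat equation are analytic in the space variable. This remains true at time $t_0$, which is the final time for the backward equation. Hence $F(t_0,\cdot,h_0)$ is analytic on $I'$. It is positive on $(x_1,b_2(t_0,h_0))$ and vanishes on $(b_2(t_0,h_0),x_0-L)$, which is impossible.
\end{proof}

\begin{proposition}\label{prop:asym}
As $t\uparrow T$ we have $b_i(t,h)/\sqrt{T-t}\to z_i$. The finite numbers $z_1<\Phi^{-1}(h)<z_2$ depend only on $h$ and satisfy
\[
\int_{z_1}^{z_2}\big[\phi(z)^2-(h-\Phi(z))^2\big]\psi(z)e^{z^2/2}\ud z=0
\]
for $\psi(z)=1+z^2$ and for $\psi(z)=(1+z^2)\Phi(z)+z\phi(z)$.
\end{proposition}

\begin{proof}
For $0<\lambda\le T$ consider the stopping problem on $[0,1]\times\R$ with gain
\[
N^\lambda(t,x):=(\lambda e^T)^{-1}N\big(T-\lambda(1-t),\sqrt\lambda\,x\big).
\]
By Brownian scaling, its boundaries at time $0$ are $b_i(T-\lambda,h)/\sqrt\lambda$. Write $z=x/\sqrt{1-t}$. As $\lambda\downarrow0$, \eqref{eq:Gamma} and \eqref{eq:G} give the uniform limits
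\[
N^\lambda\to N^0:=(1-t)(h-\Phi(z))^2,\qquad \cA N^\lambda\to\cA N^0=\phi(z)^2-(h-\Phi(z))^2 .
\]
The value functions also converge uniformly, so the value $U^0$ for $N^0$ satisfies the conclusion of Theorem \ref{thm:shape}. Formula \eqref{eq:rep} and Proposition \ref{prop:finite} hold for $N^0$ with the same proofs. By scaling, $U^0-N^0=(1-t)f(z)$, where $f\in C^1$ and $\{f>0\}$ is a bounded interval $(z_1,z_2)$ containing $\Phi^{-1}(h)$.

The continuity argument of Theorem \ref{thm:reg}, with $\lambda_j\to0$ in place of $h_j\to h_0$, shows that the boundaries converge. On $(z_1,z_2)$ we have $f''+zf'-2f=-2\cA N^0$, and $f=f'=0$ at both ends. Both functions $\psi$ solve the homogeneous equation. Multiplying by $\psi e^{z^2/2}$ and integrating by parts completes the proof.
\end{proof}

\section{Integral equations and optimal initial stock holding}\label{sec:int}

By \eqref{eq:rep} and Theorem \ref{thm:shape}, the minimal variance is
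\[
V(t,x,h)=M(t,x)-\int_t^T\!\!\int_{b_1(u,h)}^{b_2(u,h)}G(u,y)\,\phi\Big(\frac{y-x}{\sqrt{u-t}}\Big)\frac{\ud y\,\ud u}{\sqrt{u-t}} .
\]
This leads to a characterisation of the boundaries. The uniqueness argument is an adaptation of Peskir's \cite{Pe}.

\begin{theorem}\label{thm:int}
Fix $h\in(0,1)$. Consider pairs of continuous functions $y_1<y_2$ on $[0,T)$ such that $G(t,x)\le0$ for $x\notin(y_1(t),y_2(t))$. Among them, $(b_1,b_2)$ is the only solution of
\begin{equation}\label{eq:int}
\int_t^T\!\!\int_{y_1(u)}^{y_2(u)}G(u,y)\,\phi\Big(\frac{y-y_i(t)}{\sqrt{u-t}}\Big)\frac{\ud y\,\ud u}{\sqrt{u-t}}=0,\qquad t\in[0,T),\quad i=1,2 .
\end{equation}
\end{theorem}

\begin{proof}
The pair $(b_1,b_2)$ belongs to the class and solves \eqref{eq:int}, since $F=0$ on the boundaries. Let $(y_1,y_2)$ be any solution in the class, and let $\cC'$ be the open region between its two curves. Put
\[
F'(t,x):=\E_{t,x}\int_t^T(G1_{\cC'})(u,X_u)\ud u .
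\]
Then $F'$ vanishes on both curves and at time $T$, and $F'(u,X_u)+\int_t^u(G1_{\cC'})(v,X_v)\ud v$ is a bounded martingale.

Starting outside $\cC'$ and stopping on the curves or at $T$, we find $F'=0$ outside $\cC'$. Stopping at the exit time $\tau$ from $\cC'$ then gives
\[
F'(t,x)=\E_{t,x}\int_t^\tau G(u,X_u)\ud u=\E_{t,x}N(\tau,X_\tau)-N(t,x)\le F(t,x).
\]

Suppose that $y_2(t)>b_2(t)$ for some $t$. Start at $x=y_2(t)$, and let $\tau$ be the first time at which $X$ meets $b_2$, or $T$ if there is none. Since $F'\le F=0$ at time $\tau$,
\[
0=F'(t,x)\le\E_{t,x}\int_t^\tau(G1_{\cC'})(u,X_u)\ud u .
\]
Before $\tau$ the process is in $\cD$, where $G<0$ almost everywhere. By continuity of the curves, it spends positive time in $\cC'$ before $\tau$ with positive probability. This is a contradiction. Hence $y_2\le b_2$, and likewise $y_1\ge b_1$.

It follows that $0\le F-F'=\E_{t,x}\int_t^T(G1_{\cC\setminus\cC'})(u,X_u)\ud u$. As $G<0$ almost everywhere outside $\cC'$, the set $\cC\setminus\cC'$ has measure zero. By continuity, $y_i=b_i$.
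\end{proof}

\begin{proposition}\label{prop:init}
For every $x$, the function $h\mapsto V(0,x,h)$ attains its minimum over $\R$. Each minimiser lies in $(0,1)$ and satisfies
\[
\E_{0,x}\int_0^{\tau^*}e^u\big(h-\Delta(u,X_u)\big)\ud u=0,
\]
where $\tau^*$ is the optimal stopping time for that holding.
\end{proposition}

\begin{proof}
Projecting $h$ onto $[0,1]$ does not increase the cost, and $V$ is continuous. So a minimiser $h$ exists. For $h'=\Gamma(0,x)$ we have $F(0,x,h')>0$. Hence $F(0,x,h)>0$ and $\tau^*>0$. With the trade kept fixed, $h$ must minimise the strictly convex function $\zeta\mapsto\E_{0,x}\int_0^{\tau^*}e^u(\zeta-\Delta(u,X_u))^2\ud u$. This gives the equation, and $0<\Delta<1$ gives $0<h<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define $S_i^*$ by \eqref{eq:change}. These functions are finite, positive and continuous by Proposition \ref{prop:finite} and Theorem \ref{thm:reg}. Part (i) follows from Proposition \ref{prop:red} and Theorem \ref{thm:shape}. Part (ii) follows from Theorem \ref{thm:reg} and Proposition \ref{prop:asym}. Parts (iii) and (iv) are Theorem \ref{thm:int} and Proposition \ref{prop:init}.
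\end{proof}

\section{Remarks on the role of the payoff}\label{sec:rem}

One might expect two boundaries whenever the Delta increases with the stock price. The following example shows that more is needed. We keep $r=0$ and $\sigma=1$.

\begin{proposition}
Consider the convex payoff $(K_1-S_T)^++(S_T-K_2)^+$ with $0<K_1<K_2$, and the holding $h=0.05$. For all $t<T$ sufficiently close to $T$, the set of prices at which an immediate trade is not optimal is disconnected.
\end{proposition}

\begin{proof}
Each of $\Delta$ and $\Gamma$ is now the sum of two translates of the corresponding function for the call, minus $1$. Proposition \ref{prop:red}, formula \eqref{eq:G} and Lemma \ref{lem:rect} remain valid. Let $t\uparrow T$. At $x=\log K_1+\sqrt{T-t}$,
\[
e^{-T}G\to\phi(1)^2-(1.05-\Phi(1))^2>0.24^2-0.21^2>0,
\]
so this point is eventually in $\cC$. Let $x_0=\frac12\log(K_1K_2)$. On a fixed small interval around $x_0$ we have $\Gamma\to0$, $G\to-e^Th^2$ and $F\to0$, uniformly. By Lemma \ref{lem:rect} with $t_2=T$, the point $x_0$ is eventually in $\cD$. Finally, the point at which $\Gamma=h$ lies to the right of $x_0$ and belongs to $\cC$.
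\end{proof}

Three questions are left open. Proposition \ref{prop:init} does not show that the optimal initial holding is unique. With two or more trades the gain from the first trade is no longer a weighted square, and Theorem \ref{thm:shape} does not apply. Lastly, Section \ref{sec:stop} uses the Gaussian form of the European Delta, so it does not cover the finite-maturity American put with $r>0$.

\end{document}
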